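# The Exact Order of Convergence of Regularization Parameters Estimated by Downsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization of a first kind integral equation $Kf=g$ is considered, for a square integrable kernel of infinite rank and Gaussian white noise of a fixed level. Renaut, Horst, Wang, Cochran and Hansen proposed estimating the regularization parameter on a coarse discretization, and gave a convergence theorem without a rate. We determine the exact order of convergence in probability. Let $\delta_n$ be the Hilbert–Schmidt distance between $KK^*$ and its discretization of size $n$, both truncated at a spectral gap if truncation is used. For any mean square convergent discretization, the parameters given by the discrepancy principle, its augmented form and unbiased predictive risk estimation (UPRE) differ from their continuous counterparts by $O_{\mathbb P}(\delta_n)$. Generalized cross validation (GCV) approaches the continuous UPRE parameter with error $O_{\mathbb P}(\delta_n+n^{-1/2})$. Truncation is required for the two discrepancy principles only. Matching lower bounds hold when the limit is finite and the retained singular values are not all equal. Under these conditions we also bound from below the error of every estimator that uses only the coarse data. For Lipschitz kernels on the unit square and uniform piecewise constant bases, the best possible order is then $n^{-1}$. The first three rules attain it, while GCV has order $n^{-1/2}$. Finally, for untruncated UPRE with exact Galerkin matrices and a parameter bounded away from zero, we prove a nonasymptotic backward error bound with absolute constants.

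**Keywords:** Singular value expansion, Galerkin method, Tikhonov regularization, Regularization parameter estimation, White noise

**AMS classification:** 65F22, 45B05, 65R30

## 1. Introduction

We are concerned with the integral equation
$$
(Kf)(s):=\int_{\Omega_t}H(s,t)f(t)\,dt=g(s),\qquad s\in\Omega_s, \tag{1}
$$
in which the real kernel $H$ is square integrable and has infinite rank. Its singular value expansion (SVE) is
$$
H(s,t)=\sum_{i=1}^\infty\mu_iu_i(s)v_i(t),\qquad \mu_1\ge\mu_2\ge\dots>0 .
$$
Tikhonov regularization stabilizes (1) by damping the $i$th component of the solution by $\mu_i^2/(\mu_i^2+\lambda^2)$. Choosing $\lambda$ from noisy data often costs more than computing the solution, so it is attractive to make the choice at a low resolution.

Renaut, Horst, Wang, Cochran and Hansen [16] developed this idea for four rules: the Morozov discrepancy principle (MDP) [14], the augmented discrepancy principle (ADP) [13], the UPRE [18] and GCV [3]. Building on Hansen's relation between the SVE and the singular value decomposition (SVD) of the Galerkin matrix [5], their main result [16, Theorem 3.3] states that the parameter $\lambda^{(n)}$ at resolution $n$ tends to a continuous parameter $\lambda^*$. It assumes distinct singular values, a finite numerical rank and fixed square integrable data, which excludes white noise. It gives no rate, and it presupposes that the minimizers are well defined.

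Renaut, Helmstetter and Vatankhah [15] later studied the convergence of the UPRE parameter as the rank of a truncated SVD grows, assuming a decay model for the data and a unique minimum. Lucka et al. [11, Theorem 3] obtained convergence along subsequences in a differently scaled finite dimensional model. A larger literature analyzes the selected parameter, or the resulting solution, as the effective noise level vanishes; see Lukas [12], Vogel [18, Chapter 7], Li and Werner [9], and Jahn and Kirilin [7]. Griebel and Jahn [4] showed that averaging data onto a coarse grid can preserve the error rate of spectral cut-off. To our knowledge, the size of $\lambda^{(n)}-\lambda^*$ has not been determined.

We determine it here for white noise of a fixed level, with no source condition and no assumed decay rate for the spectrum. Let $B$ and $B_n$ be $KK^*$ and its discretization, truncated at a spectral gap if truncation is used. Theorem 3.1 shows that, in probability,
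$$
|\lambda^{(n)}-\lambda^*|\asymp
\begin{cases}\|B_n-B\|_2&\text{for MDP, ADP and UPRE},\\ \|B_n-B\|_2+n^{-1/2}&\text{for GCV},\end{cases}
$$
on the event that $\lambda^*$ is finite, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The lower bound requires that the retained singular values are not all equal. Repeated singular values and quadrature errors are otherwise allowed, and UPRE and GCV need no truncation. Existence and uniqueness of $\lambda^*$ are proved. Under the same conditions, Theorem 3.2 gives a lower bound for every function of the coarse data. The constants in these two theorems depend on the problem, including the noise level. For the UPRE, Theorem 4.1 supplies a complementary bound with absolute constants.

Section 2 describes the discretization and the four rules. In section 3 we establish the convergence of the operators, the existence of the parameters and the convergence of the functionals, and then prove the main theorems. Section 4 treats piecewise constant downsampling and the nonasymptotic bound. Conclusions are in section 5.

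### 1.1 Notation

The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. We also write $\|\cdot\|$ for Hilbert space norms, and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$ for a random variable. Positive constants $c,C$ are independent of $n$ and may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ denote orders in probability. Throughout section 3, $n$ is sufficiently large.

## 2. Background Material

### 2.1 Approximating the kernel and the data

For each $n$ choose orthonormal systems $\{\psi_i^{(n)}\}_{i=1}^n$ in $L^2(\Omega_s)$ and $\{\phi_j^{(n)}\}_{j=1}^n$ in $L^2(\Omega_t)$. Let $Q_n$ and $P_n$ be the orthogonal projections onto their spans. A matrix $A^{(n)}$ defines the operator $K_n$ with kernel $\sum_{i,j}a^{(n)}_{ij}\psi_i^{(n)}(s)\phi_j^{(n)}(t)$. Its SVD provides singular values $\sigma_i^{(n)}$ and left singular functions $u_i^{(n)}$, $i\le n$, which span the range of $Q_n$. We assume only that
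$$
\Delta_n:=\|K-K_n\|_2\to0. \tag{A1}
$$
The entries are called *exact* if $K_n=Q_nKP_n$. In that case, setting $\sigma_i^{(n)}=0$ for $i>n$, we have [5]
$$
\sigma_i^{(n)}\le\mu_i,\qquad \sum_i\big(\mu_i^2-(\sigma_i^{(n)})^2\big)=\Delta_n^2. \tag{2}
$$

The data are
$$
y=g+\zeta\xi,\qquad g\in L^2(\Omega_s)\text{ and }\zeta>0\text{ fixed}, \tag{A2}
$$
where $\xi$ is standard Gaussian white noise. At resolution $n$ one uses the vector $\mathbf b^{(n)}$ with entries $\langle y,\psi_i^{(n)}\rangle$. For nested indicator bases, this means that fine data are averaged over the coarse cells. The noise variance is then the same at every resolution, as in [16, Theorem 3.3]. We put $\beta_i=\langle y,u_i\rangle$ and $\beta_i^{(n)}=\langle y,u_i^{(n)}\rangle$.

The number $p$ of retained terms satisfies
$$
p<\infty\text{ and }\mu_p>\mu_{p+1},\qquad\text{or, for UPRE and GCV only,}\qquad p=\infty. \tag{A3}
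$$
The numerical rank used in [16] is eventually equal to such a finite $p$, by [16, Theorem 3.2]. Define
$$
B=\sum_{i\le p}\mu_i^2\,u_i\otimes u_i,\qquad B_n=\sum_{i\le\min(p,n)}(\sigma_i^{(n)})^2\,u_i^{(n)}\otimes u_i^{(n)},
$$
$$
\delta_n=\|B_n-B\|_2,\qquad d_n=\|B-Q_nBQ_n\|_2 .
$$
We set $\varepsilon_n=\delta_n$ for MDP, ADP and UPRE, and $\varepsilon_n=\delta_n+n^{-1/2}$ for GCV.

### 2.2 Regularization parameter estimation

We allow $\lambda\in(0,\infty]$ and work with $\omega=\lambda^{-2}\in[0,\infty)$. Suppressing the resolution, write $x_i$ for the retained squared singular values and $r_i=(1+\omega x_i)^{-1}$. With sums over the retained indices, put
$$
T=\sum(1-r_i),\qquad D=\|\mathbf b^{(n)}\|^2+\sum(r_i^2-1)\beta_i^2 .
$$
The rules are
$$
\begin{aligned}
\text{MDP:}&\quad \text{solve }\textstyle\sum r_i^2\beta_i^2=\tau\zeta^2,\quad\tau>0\text{ fixed},\\
\text{ADP:}&\quad \text{solve }\textstyle\sum r_i\beta_i^2=\tau\zeta^2,\quad\tau=p,\\
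\text{UPRE:}&\quad \text{minimize }U=\textstyle\sum(r_i^2-1)\beta_i^2+2\zeta^2T,\\
\text{GCV:}&\quad \text{minimize }G=n^2D/(n-T)^2 .
\end{aligned}
$$
If an equation has no root we take $\omega=0$. Minimizers are global and are chosen measurably. If none exists, any value may be assigned. This defines $\omega_n$ and $\lambda^{(n)}$.

The first three rules applied to $(\mu_i,\beta_i)_{i\le p}$ define $\omega^*$ and $\lambda^*$. The series converge almost surely because $\mathbb E\sum\mu_i^2\beta_i^2<\infty$. For GCV, $\lambda^*$ denotes the continuous UPRE parameter.

The GCV denominator is the usual squared trace, as in [15, (9)]. The truncated formula displayed in [16] has the filter factor in place of its complement. With either denominator, fixed square integrable data give a limit functional that is nondecreasing in $\lambda$, so noise is essential for a meaningful limit.

All four rules have a common form. Let
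$$
\begin{aligned}
m_\omega(x)&=\mathbf 1_{x>0}\,(1+\omega x)^{-k},& h(\omega)&=\tau &&\text{for ADP }(k=1)\text{ and MDP }(k=2),\\
m_\omega(x)&=x\,(1+\omega x)^{-k},& h(\omega)&=\textstyle\sum x_ir_i^2 &&\text{for UPRE and GCV }(k=3).
\end{aligned}
$$
Then $\omega^*$ maximizes $\Phi(\omega)=\int_0^\omega F$, where
$$
F(\omega)=\langle y,M(\omega)y\rangle-\zeta^2h(\omega),\qquad M(\omega)=m_\omega(B). \tag{3}
$$
Indeed, $F$ is decreasing for MDP and ADP, and $F=-U'/2$ for UPRE. Likewise $\omega_n$ maximizes $\Phi_n=\int_0^\omega F_n$. For the first three rules, $F_n$, $M_n$ and $h_n$ are obtained by replacing $B$ with $B_n$. For GCV,
$$
F_n=-\frac{G'}2=\frac{n^2}{(n-T)^2}\Big(\langle y,m_\omega(B_n)y\rangle-\frac{D}{n-T}\,h_n\Big)=\langle y,M_ny\rangle, \tag{4}
$$
with the deterministic operator
$$
M_n=\frac{n^2}{(n-T)^2}\Big(m_\omega(B_n)-\frac{h_n}{n-T}\big[Q_n+(I+\omega B_n)^{-2}-I\big]\Big). \tag{5}
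$$

### 2.3 Auxiliary results

Let $S,S'$ be compact self-adjoint operators with complete orthonormal eigensystems $(x_i,e_i)$ and $(x_j',e_j')$. Computing matrix entries in these two bases gives, for bounded $\varphi$,
$$
\|\varphi(S')-\varphi(S)\|_2^2=\sum_{i,j}|\varphi(x_j')-\varphi(x_i)|^2\langle e_i,e_j'\rangle^2. \tag{6}
$$
For a real symmetric trace class operator $S$, diagonalization gives
$$
\mathbb E\langle y,Sy\rangle=\langle g,Sg\rangle+\zeta^2\operatorname{tr}S,\qquad
\operatorname{Var}\langle y,Sy\rangle=2\zeta^4\|S\|_2^2+4\zeta^2\|Sg\|^2. \tag{7}
$$
Complex symmetric operators are treated through their real and imaginary parts.

The Carbery–Wright inequality [1, Theorem 8] implies that a nonzero real polynomial $R$ of degree at most four in independent Gaussian variables satisfies
$$
\mathbb P\big(|R|\le\alpha\|R\|_{L^2}\big)\le C\alpha^{1/4},\qquad\alpha>0, \tag{8}
$$
with an absolute constant. It passes to $L^2$ limits of such polynomials, and so applies to sums of products of two of the quadratic expressions used below.

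Finally, we use an elementary comparison principle, cf. Topkis [17].

**(C)** *If $\Phi_2-\Phi_1$ is strictly increasing on an interval, and $\omega_1,\omega_2$ maximize $\Phi_1,\Phi_2$ there, then $\omega_1\le\omega_2$.*

Otherwise $\Phi_2(\omega_1)-\Phi_2(\omega_2)>\Phi_1(\omega_1)-\Phi_1(\omega_2)\ge0$, a contradiction.

## 3. Theoretical Results

Assumptions (A1)–(A3) hold throughout this section.

### 3.1 Convergence of the operators

**Lemma 1.** *We have $d_n\le\delta_n\le\|B_n-B\|_1\le C\Delta_n$. For exact entries, $\delta_n\le C(d_n+\Delta_n^2)$. If moreover $p=\infty$, $K=K^*$ and $P_n=Q_n$, then $\delta_n\le\sqrt2\,d_n$.*

*Proof.* Since $B_n=Q_nB_nQ_n$, orthogonality gives
$$
\delta_n^2=d_n^2+\|Q_nBQ_n-B_n\|_2^2. \tag{9}
$$
Let $S=KK^*$ and $S_n=K_nK_n^*$. Then $\|S_n-S\|_1\le(\|K\|_2+\|K_n\|_2)\Delta_n$, which proves the first claim for $p=\infty$.

For $p<\infty$, complete both eigenbases, put $\pi_{ij}=\langle u_i,u_j^{(n)}\rangle^2$, and let
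$$
e_n^2=\sum_{i\le p}\|(S_n-S)u_i\|^2=\sum_{i\le p}\sum_j\big((\sigma_j^{(n)})^2-\mu_i^2\big)^2\pi_{ij}.
$$
The rows and columns of $(\pi_{ij})$ sum to one. The singular values converge by Weyl's inequality, so the gap in (A3) gives
$$
\sum_{i>p,\,j\le p}\pi_{ij}=\sum_{i\le p,\,j>p}\pi_{ij}\le Ce_n^2 .
$$
By (6), $\delta_n\le Ce_n\le C\Delta_n$. The trace norm bound follows because $B_n-B$ has rank at most $2p$.

For exact entries, $Q_nSQ_n-S_n=XX^*$, where $X=Q_nK(I-P_n)$ and $\|X\|_2\le\Delta_n$. With (9), this proves the second claim for $p=\infty$. For $i\le p<\infty$,
$$
\|(Q_nSQ_n-S)u_i\|\le2\mu_1^2\|(I-Q_n)u_i\|,\qquad \mu_i^2\|(I-Q_n)u_i\|\le\|(I-Q_n)B\|_2\le d_n .
$$
Hence $e_n\le C(d_n+\Delta_n^2)$. In the symmetric case, $0\le X^*X\le(I-Q_n)B(I-Q_n)$. Thus $\|XX^*\|_2\le d_n$, and (9) gives the last claim. ∎

For MDP, ADP and UPRE, sections 3.2–3.4 use only (A2), on any separable Hilbert space, and the properties
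$$
B,B_n\ge0\text{ are trace class},\quad \operatorname{rank}B=p,\quad\operatorname{rank}B_n\le p,\quad\|B_n-B\|_1\to0. \tag{10}
$$
This observation is needed in section 3.5. By (10), the spectra of $B$ and $B_n$ lie in a fixed set $\Sigma$, namely $[0,2\mu_1^2]$ for $p=\infty$ and $\{0\}\cup[\mu_p^2/2,2\mu_1^2]$ for $p<\infty$.

### 3.2 Existence and uniqueness of the parameters

We must first exclude $\lambda^{(n)}\to0$. The following maximal inequality is of the type introduced by Kneip [8] for ordered smoothers.

**Lemma 2.** *Let $e_i$ be independent and centered, with $\mathbb Ee_i^4\le C_0$. Let $a:[0,\infty)\to\ell^2$ be continuous, with $a(0)=0$ and each $a_i$ monotone. Suppose that $X(\omega)=\sum a_i(\omega)e_i$ has continuous paths. Then for $c,v>0$,*
$$
\mathbb P\big(\exists\,\omega:\ \|a(\omega)\|^2\ge v,\ |X(\omega)|>c\|a(\omega)\|^2\big)\le \frac{C}{c^{4}v^{2}},
$$
*where $C$ depends only on $C_0$.*

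*Proof.* Put $u=\|a(\omega)\|^2$ and $u'=\|a(\omega')\|^2$. Monotonicity gives $\|a(\omega)-a(\omega')\|^2\le|u-u'|$. We may therefore index $X$ by $u$, and $\mathbb E|X_u-X_{u'}|^4\le C|u-u'|^2$. Dyadic chaining yields
$$
\Big(\mathbb E\sup_{u\le v}|X_u|^4\Big)^{1/4}\le C\sum_{j\ge0}\big(2^j(2^{-j}v)^2\big)^{1/4}\le C\sqrt v .
$$
Apply Markov's inequality on each range $2^jv\le u\le2^{j+1}v$ and sum over $j\ge0$. ∎

**Lemma 3.** *For each $\gamma>0$ there is $\bar\omega<\infty$ such that, for all large $n$ and with probability at least $1-\gamma$, $\Phi_n$ attains its supremum and all its maximizers lie in $[0,\bar\omega]$. The same holds for $\Phi$.*

*Proof.* We suppress the resolution.

Suppose $p<\infty$. Then $\mathbb E\sum\beta_i^2\le\|g\|^2+p\zeta^2$ and $r_i\le(1+\omega\mu_p^2/2)^{-1}$. For GCV we also have, for every $\omega$,
$$
\frac D{n-T}\ge\frac1n\Big(\|\mathbf b^{(n)}\|^2-\sum\beta_i^2\Big)=\zeta^2+o_{\mathbb P}(1).
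$$
By (3) and (4), if $\bar\omega$ is large, then $F_n<0$ on $[\bar\omega,\infty)$ with the required probability. The same is true of $F$.

Suppose $p=\infty$. Put $z_i=\beta_i^2/\zeta^2$ and
$$
a_i(\omega)=\frac{\omega(x_i-\bar x)}{1+\omega x_i}=1-(1+\omega\bar x)r_i,
$$
where $\bar x=0$ for UPRE and $\bar x=x_{\lceil n/2\rceil}$ for GCV. These weights are monotone in $\omega$ and nonincreasing in $i$. For UPRE,
$$
\zeta^{-2}\big(U(\omega)-U(0)\big)=\sum a_i^2z_i-2\sum a_i(z_i-1). \tag{11}
$$
The functional $G=n^2\sum r_i^2\beta_i^2/(\sum r_i)^2$ is unchanged when $r_i$ is replaced by $1-a_i$. (A related rescaling, by the trace, is due to Li [10].) With $\bar z=n^{-1}\sum z_i$, expansion gives
$$
\Big(1-\frac1n\sum a_i\Big)^2\,\frac{G(\omega)-G(0)}{\zeta^2}
=\sum a_i^2z_i-2\sum a_i(z_i-1)+2(\bar z-1)\sum a_i-\frac{\bar z}n\Big(\sum a_i\Big)^2. \tag{12}
$$
It suffices to show that the right sides are positive for all $\omega\ge\bar\omega$. We discard finitely many events, each of arbitrarily small probability uniformly in large $n$.

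The $z_i$ are independent and stochastically at least as large as $\chi_1^2$ variables. By the strong law of large numbers, we can choose $\ell$ so that $\sum_{i\le j}z_i\ge3j/4$ for all $j>\ell$. We then choose $\kappa\in(0,3/4]$ so that $z_1\ge\ell\kappa$. Set $\kappa_i=\kappa$ for $i\le\ell$ and $\kappa_i=3/4$ otherwise. Every partial sum of $z_i-\kappa_i$ is nonnegative. Summation by parts therefore gives $\sum w_iz_i\ge\sum w_i\kappa_i$ for all nonnegative nonincreasing weights $w_i$. For GCV we impose the same conditions on the reversed sequence $z_n,z_{n-1},\dots$.

Apply this to $a_i^2$, separately on the indices below and above $\lceil n/2\rceil$ in the case of GCV. We obtain
$$
\sum a_i^2z_i\ge\kappa\|a\|^2 .
$$
For GCV each of the two blocks has at most $n/2$ indices, and the $a_i$ have opposite signs on them. Cauchy–Schwarz with the weights $\kappa_i$ on each block therefore gives
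$$
\Big(\sum a_i\Big)^2\le\Big(\frac\ell\kappa+\frac{2n}3\Big)\sum a_i^2z_i .
$$
We may also assume $|\bar z-1|\le Cn^{-1/2}$. For large $n$, the last term of (12) then has modulus at most $\frac34\sum a_i^2z_i$, and the preceding term has modulus at most $C\|a\|$.

Let $e_i=z_i-\mathbb Ez_i$. These variables have uniformly bounded fourth moments, and $\sum|\mathbb Ez_i-1|\le\|g\|^2/\zeta^2$. Hence both (11) and (12) are at least
$$
\frac\kappa4\|a\|^2-2\Big|\sum a_ie_i\Big|-C\|a\| .
$$
The random sum has continuous paths, since $\sum x_i|e_i|<\infty$ almost surely. By Lemma 2 with $c=\kappa/16$, there is $v$ such that, outside one more small event, this expression is positive whenever $\|a\|^2\ge v$.

Finally, $\bar x\le2\operatorname{tr}(B_n)/n\to0$, so Fatou's lemma gives
$$
\liminf_n\|a(\bar\omega)\|^2\ge\sum_i\Big(\frac{\bar\omega\mu_i^2}{1+\bar\omega\mu_i^2}\Big)^2 .
$$
Because the rank is infinite, this exceeds $v$ for large $\bar\omega$. Since $\|a(\omega)\|$ is nondecreasing, the proof is complete. ∎

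For the rest of section 3, $x_i=\mu_i^2$ and $\beta_i$ refer to the continuous problem. Let $\mathcal G$ be the $\sigma$-field generated by the noise orthogonal to $u_1$. We can write
$$
F(\omega)=m_\omega(x_1)\big(\beta_1^2-w(\omega)\big),\qquad
w(\omega)=\frac{\zeta^2h(\omega)-\sum_{2\le i\le p}m_\omega(x_i)\beta_i^2}{m_\omega(x_1)}. \tag{13}
$$
The function $w$ is $\mathcal G$-measurable and analytic near $[0,\infty)$. The variable $\beta_1^2$ has a density and is independent of $\mathcal G$. The next lemma uses these facts; see Cox [2] for general results on almost sure uniqueness of minimizers.

**Lemma 4.** *Almost surely, $\Phi$ has exactly one maximizer $\omega^*$. Either $\omega^*=0$ and $F(0)<0$, or $\omega^*>0$, $F(\omega^*)=0$ and $F'(\omega^*)<0$. The second case has positive probability.*

*Proof.* Existence follows from Lemma 3. Condition on $\mathcal G$. Increasing $\beta_1^2$ adds a strictly increasing function to $\Phi$. For each value of $\beta_1^2$ that admits two maximizers, take the open interval between them. By (C) these intervals are disjoint, so there are at most countably many such values.

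The analytic function $w$ has at most countably many critical values. Almost surely $\beta_1^2$ avoids both countable sets and differs from $w(0)$. By (13), all zeros of $F$ are then simple and $F(0)\ne0$. Lastly, $\beta_1^2>w(0)$ has positive probability and implies $\omega^*>0$. ∎

### 3.3 Convergence of the functionals

Fix $\bar\omega\ge1$ and let
$$
\mathcal D=\{\omega\in\mathbb C:\ -1/(4x_1)<\operatorname{Re}\omega<\bar\omega+1,\ |\operatorname{Im}\omega|<1\}.
$$
On $\mathcal D\times\Sigma$ we have $|1+\omega x|\ge1/2$. The quantities $T$ and $h_n$ are bounded on $\mathcal D$, uniformly in $n$. Thus $M,M_n$ and, almost surely, $F,F_n$ are holomorphic on $\mathcal D$ for large $n$.

**Lemma 5.** *Uniformly on $\mathcal D$,*
$$
\|M_n-M\|_2+\|F_n-F\|_{L^2}\le C\varepsilon_n .
$$
*Consequently $\sup_{[0,\bar\omega]}\big(|F_n-F|+|F_n'-F'|\big)=O_{\mathbb P}(\varepsilon_n)$. Moreover $\|M_n(\omega)-M(\omega)\|_2\ge c\,\varepsilon_n$ at $\omega=1$ for MDP and ADP, and at $\omega=0$ for UPRE and GCV.*

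*Proof.* Consider the first three rules. The functions $m_\omega$ are uniformly Lipschitz on $\Sigma$, so (6) gives $\|M_n-M\|_2\le C\delta_n$. By (7), it remains to bound
$$
(\operatorname{tr}M_n-h_n)-(\operatorname{tr}M-h).
$$
For MDP and ADP, $h_n=h$ and $M_n-M$ has rank at most $2p$. For UPRE, $\operatorname{tr}M-h=-\omega\operatorname{tr}(BM)$, and similarly at resolution $n$, so Cauchy–Schwarz applies. In both cases the difference is $O(\delta_n)$.

For GCV, $(I+\omega B_n)^{-2}-I$ is bounded in trace norm. Hence (5) gives
$$
M_n=m_\omega(B_n)-\frac{h_n}nQ_n+O(n^{-1})\quad\text{in trace norm}. \tag{14}
$$
Thus $F_n$ differs from its UPRE counterpart by $-h_n(n^{-1}\|\mathbf b^{(n)}\|^2-\zeta^2)$ and a term that is $O(n^{-1})$ in $L^2$. The upper bounds follow because $\|Q_n\|_2=\sqrt n$ and $n^{-1}\|\mathbf b^{(n)}\|^2-\zeta^2$ is $O(n^{-1/2})$ in $L^2$.

For all rules, the bound on the supremum follows from Cauchy's integral formula on a contour in $\mathcal D$ around $[0,\bar\omega]$.

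For MDP and ADP, $|m_1(x)-m_1(x')|\ge c|x-x'|$ on $\Sigma$, so (6) gives the lower bound. For UPRE, $M_n(0)-M(0)=B_n-B$. For GCV, $M_n(0)=B_n-n^{-1}(\operatorname{tr}B_n)Q_n$. Since $|\operatorname{tr}((B_n-B)Q_n)|\le\|B_n-B\|_1\to0$,
$$
\|M_n(0)-M(0)\|_2^2=\delta_n^2+\frac{(\operatorname{tr}B)^2+o(1)}n .\qquad∎
$$

A lower bound on $F_n-F$ does not by itself separate the zeros. The functionals might be proportional, or their difference might vanish at the random point $\omega^*$. The next two lemmas exclude these possibilities. In both we assume that $\varepsilon_n>0$ and that $x_j\ne x_1$ for some $j\le p$. Define
$$
c_n(\omega)=\frac{\langle u_1,M_n(\omega)u_1\rangle}{m_\omega(x_1)},\qquad W_n=\frac{M_n-c_nM}{\varepsilon_n}.
$$
By Lemma 5, $c_n=1+O(\varepsilon_n)$ and $\|W_n\|_2\le C$ on $\mathcal D$.

**Lemma 6.** *Every subsequence has a further subsequence along which $\|W_n(\omega)\|_2$ has a positive limit for all but finitely many $\omega\in[0,\bar\omega]$.*

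*Proof.* The functions $\operatorname{tr}(W_n^2)$ are holomorphic and uniformly bounded on $\mathcal D$, and equal $\|W_n\|_2^2$ for real $\omega$. By Montel's theorem, a subsequence converges to a holomorphic function. It suffices to show that this limit is not identically zero. Suppose then that $\|W_n(\omega)\|_2\to0$ on $[0,\bar\omega]$.

After a further extraction, $\varepsilon_n^{-1}\langle u_i,(B_n-B)u_i\rangle$ has a finite limit $e_i$ for $i\in\{1,j\}$. For fixed $\omega$, the first order Taylor remainder of $m_\omega$ at $x_i$ is at most $C(x-x_i)^2$ in modulus on $\Sigma$. Also
$$
\langle u_i,(B_n-x_iI)^2u_i\rangle=\|(B_n-B)u_i\|^2\le\delta_n^2 .
$$
The spectral theorem, together with (14) for GCV, therefore gives
$$
\langle u_i,M_nu_i\rangle=m_\omega(x_i)\big(1+\varepsilon_ne_i\ell_i(\omega)+o(\varepsilon_n)\big),\qquad \ell_i(\omega)=\partial_x\log m_\omega(x)\big|_{x=x_i}.
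$$
Hence $(c_n-1)/\varepsilon_n\to e_1\ell_1$, and $\langle u_j,W_nu_j\rangle\to0$ implies $e_j\ell_j=e_1\ell_1$ on $[0,\bar\omega]$.

Up to an additive constant, $\ell_i(\omega)=-k\omega/(1+\omega x_i)$. This rational function has its only pole at $-1/x_i$. Since $x_j\ne x_1$, we must have $e_1=0$. But then $c_n-1=o(\varepsilon_n)$, and so $\|M_n-M\|_2=o(\varepsilon_n)$ at every point of $[0,\bar\omega]$. This contradicts Lemma 5. ∎

**Lemma 7 (Separation of zeros).** *For every positive sequence $\alpha_n\to0$,*
$$
\mathbb P\big(\exists\,\omega\in[0,\bar\omega]:\ F(\omega)=0,\ |F_n(\omega)|\le\alpha_n\varepsilon_n\big)\to0 .
$$

*Proof.* It suffices to argue along a subsequence provided by Lemma 6. Let $V_n=(F_n-c_nF)/\varepsilon_n$. This equals $\langle y,W_ny\rangle$ plus a deterministic term. Since $\langle u_1,W_nu_1\rangle=0$,
$$
V_n=\beta_1L_n+Z_n,
$$
where $L_n$ and $Z_n$ are $\mathcal G$-measurable, holomorphic in $\omega$, and of degrees at most one and two in the noise. Independence gives
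$$
\mathbb E|V_n|^2=\zeta^2\,\mathbb E|L_n|^2+\mathbb E\big|Z_n+\langle g,u_1\rangle L_n\big|^2\asymp\mathbb E\big(|L_n|^2+|Z_n|^2\big). \tag{15}
$$
By Lemma 5 this is bounded on $\mathcal D$. Cauchy's formula then yields $\sup_{[0,\bar\omega]}(|L_n|+|Z_n|)=O_{\mathbb P}(1)$.

We eliminate $\beta_1$ by forming the resultant
$$
R_n=Z_n^2-wL_n^2 ,
$$
which is $\mathcal G$-measurable and has degree at most four. At a zero of $F$ we have $w=\beta_1^2$ and $V_n=F_n/\varepsilon_n$, so that $R_n=(Z_n-\beta_1L_n)F_n/\varepsilon_n$. Outside an event of vanishing probability, the event in the lemma therefore implies
$$
\beta_1^2\in w(\mathcal A_n),\qquad\mathcal A_n=\{\omega\in[0,\bar\omega]:|R_n(\omega)|\le\sqrt{\alpha_n}\}. \tag{16}
$$

Fix $\omega\in[0,\bar\omega]$ with $\lim\|W_n(\omega)\|_2>0$, and put $Y_n=Z_n^2+L_n^2$ at this point. By (15) and (7),
$$
\|Y_n\|_{L^2}\ge\mathbb EY_n\ge c\operatorname{Var}V_n\ge c>0 .
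$$
By (13), the event $\{w(\omega)\le-1\}$ has some probability $\pi>0$, since it occurs when $\beta_2^2$ is large. By (8), there is $c'>0$ with $\mathbb P(Y_n\le c')\le\pi/2$ for large $n$. Thus $R_n\ge Y_n>c'$ with probability at least $\pi/2$, and $\|R_n(\omega)\|_{L^2}$ is bounded away from zero. A second application of (8) gives $\mathbb P(\omega\in\mathcal A_n)\to0$.

This holds for all but finitely many $\omega$. By Fubini's theorem and dominated convergence, the Lebesgue measure $|\mathcal A_n|$ tends to zero in mean. Consequently
$$
|w(\mathcal A_n)|\le|\mathcal A_n|\sup_{[0,\bar\omega]}|w'|\to0\quad\text{in probability}.
$$
The compact set $w(\mathcal A_n)$ is determined by $\mathcal G$, whereas $\beta_1^2$ is independent of $\mathcal G$ and has a fixed integrable density. The probability of (16) therefore tends to zero. ∎

### 3.4 The order of convergence of $\lambda^{(n)}$

**Theorem 3.1 (Exact order).** *Assume (A1)–(A3). For each of the four rules, $\lambda^*\in(0,\infty]$ exists and is unique almost surely, and it is finite with positive probability. For every $\gamma>0$ there is $C$ such that, for all large $n$, the following holds with probability at least $1-\gamma$: either $\lambda^{(n)}=\lambda^*=\infty$, or both are finite and*
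$$
|\lambda^{(n)}-\lambda^*|\le C\varepsilon_n,\qquad
\varepsilon_n=\begin{cases}\delta_n&\text{for MDP, ADP and UPRE},\\ \delta_n+n^{-1/2}&\text{for GCV}.\end{cases}
$$
*If the $\mu_i$, $i\le p$, are not all equal, this inequality may be replaced by*
$$
C^{-1}\varepsilon_n\le|\lambda^{(n)}-\lambda^*|\le C\varepsilon_n .
$$

*Proof.* The first assertion is Lemma 4. By Lemma 3, at the cost of an arbitrarily small probability, we may restrict attention to the event that $\omega_n$ and $\omega^*$ are maximizers lying in $[0,\bar\omega]$. There, by Lemma 5,
$$
0\le\Phi(\omega^*)-\Phi(\omega_n)\le2\sup_{[0,\bar\omega]}|\Phi_n-\Phi|=o_{\mathbb P}(1).
$$
Since $\Phi$ is continuous and has a unique maximizer, $\omega_n\to\omega^*$ in probability.

If $\omega^*=0$, then $F(0)<0$. Outside an event of vanishing probability we thus have $F_n(\omega_n)<0$, which forces $\omega_n=0$.

If $\omega^*>0$, then outside an event of vanishing probability $\omega_n>0$ and $F_n(\omega_n)=0$. The mean value theorem and Lemmas 4 and 5 give $\omega_n-\omega^*=-(1+o_{\mathbb P}(1))F_n(\omega^*)/F'(\omega^*)$. In terms of $\lambda$,
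$$
\lambda^{(n)}-\lambda^*=(1+o_{\mathbb P}(1))\,\frac{(\lambda^*)^3}{2F'(\omega^*)}\,F_n(\omega^*).
$$
The fraction is almost surely finite and nonzero, and it does not depend on $n$. As $F(\omega^*)=0$, Lemma 5 gives $F_n(\omega^*)=O_{\mathbb P}(\varepsilon_n)$. Under the additional hypothesis, Lemma 7 shows that $|F_n(\omega^*)|/\varepsilon_n$ is bounded away from zero in probability on $\{0<\omega^*\le\bar\omega\}$. For indices with $\varepsilon_n=0$ we have $F_n=F$, and both bounds are trivial. ∎

*Remark (deterministic data).* In the setting of [16], where $y=g$ and $p<\infty$, the same argument applies to MDP, ADP and UPRE. For all but countably many values of the constant $\zeta$ in the rule, and for large $n$, either $\lambda^{(n)}=\lambda^*=\infty$ or $|\lambda^{(n)}-\lambda^*|\le C\delta_n$. To see this, write $F=h\,(\tilde w-\zeta^2)$ with $\tilde w$ analytic, and repeat the proof of Lemma 4 with $-\zeta^2$ in the role of $\beta_1^2$. The finite rank case of Lemma 3 is unchanged, and (6) with the rank bound gives $|F_n-F|\le C\delta_n$ on $\mathcal D$.

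*Remark (MDP and ADP need truncation).* Take $p=\tau=n$. For fixed $\omega$ we then have $F_n(\omega)=\|\mathbf b^{(n)}\|^2-n\zeta^2+O_{\mathbb P}(1)$. The central limit theorem gives $\mathbb P(\lambda^{(n)}=\infty)\to\frac12$ and $\mathbb P(\lambda^{(n)}<\lambda)\to\frac12$ for every $\lambda\in(0,\infty)$.

### 3.5 A lower bound for all coarse estimators

One might try to improve on $\lambda^{(n)}$ by extrapolation or by a corrected functional. The next theorem limits what any such method can achieve.

**Theorem 3.2 (Optimality).** *Assume (A1)–(A3), and suppose that the $\mu_i$, $i\le p$, are not all equal. Let $\tilde\lambda_n$ be any real measurable function of $\mathbf b^{(n)}$, which may also depend on $K$, $g$ and $\zeta$. Then for every positive sequence $\alpha_n\to0$,*
$$
\mathbb P\big(\lambda^*<\infty,\ |\tilde\lambda_n-\lambda^*|<\alpha_nd_n\big)\to0 .
$$

*Proof.* Since GCV and UPRE have the same $\lambda^*$, only the first three rules need be considered. Let $y'$ be an independent copy of $y$, and regard $(y,y')$ as white noise data on the direct sum of two copies of $L^2(\Omega_s)$. On this space define the self-adjoint isometry
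$$
J_n(u,u')=\big(Q_nu+(I-Q_n)u',\ Q_nu'+(I-Q_n)u\big).
$$
Put $\bar B=B\oplus0$ and $\bar B_n=J_n\bar BJ_n$. Conjugation by $J_n$ fixes $B_n\oplus0$, so $\|\bar B_n-\bar B\|_1\le2\|B_n-B\|_1\to0$. Hence $\bar B,\bar B_n$ satisfy (10), and
$$
\|\bar B_n-\bar B\|_2^2=2\|B\|_2^2-2\|Q_nBQ_n\|_2^2=2d_n^2 .
$$
The parameter belonging to $\bar B$ is $\lambda^*$. The parameter $\lambda_n'$ belonging to $\bar B_n$ is the continuous parameter for the data $Q_ny+(I-Q_n)y'$. Given $\mathbf b^{(n)}$, the variables $\lambda^*$ and $\lambda_n'$ are independent and identically distributed.

Let $\mathcal E_n$ be the event in the statement. Jensen's inequality and the triangle inequality give
$$
\mathbb P(\mathcal E_n)^2\le\mathbb E\big[\mathbb P(\mathcal E_n\mid\mathbf b^{(n)})^2\big]\le\mathbb P\big(\lambda^*<\infty,\ |\lambda_n'-\lambda^*|<2\alpha_nd_n\big).
$$
The right side tends to zero by the lower bound of Theorem 3.1, applied to $\bar B$ and $\bar B_n$. ∎

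Under these hypotheses, MDP, ADP and UPRE are of optimal order whenever $\delta_n\le Cd_n$. By Lemma 1 this holds for exact entries with $\Delta_n^2=O(d_n)$. It also holds for untruncated UPRE with exact entries, for every symmetric kernel and every choice of bases with $P_n=Q_n$.

## 4. Practical Implementation

### 4.1 The downsampled system

We now specialize to the indicator bases of [16, section 4.1].

**Corollary 1.** *Let $H$ be Lipschitz on $[0,1]^2$ and of infinite rank. Use normalized indicator functions on the uniform grid with $n$ cells, with entries that are exact or computed by the midpoint rule. Assume (A2), (A3), and that the retained singular values are not all equal. On $\{\lambda^*<\infty\}$, the error $|\lambda^{(n)}-\lambda^*|$ has exact order in probability $n^{-1}$ for MDP, ADP and UPRE, and $n^{-1/2}$ for GCV. No function of $\mathbf b^{(n)}$ has error $o_{\mathbb P}(n^{-1})$ there.*

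*Proof.* The Lipschitz condition gives $\Delta_n\le C/n$, so $d_n\le\delta_n\le C/n$. The functions $u_i=Kv_i/\mu_i$ are Lipschitz, and at least one of $u_1,u_2$ is not constant. For $u\in H^1(0,1)$,
$$
n\|(I-Q_n)u\|\to\|u'\|/\sqrt{12}.
$$
This follows by Taylor expansion for smooth $u$, and in general by density and the Poincaré inequality on each cell. As $p\ge2$, we obtain $d_n\ge\max_{i\le2}\mu_i^2\|(I-Q_n)u_i\|\ge c/n$. Theorems 3.1 and 3.2 now apply. ∎

The corollary covers the kernels of the test problems `gravity` and `deriv2` [6] used in [16]. For exact entries, (2) shows that each singular value converges at the rate $O(n^{-2})$. The regularization parameter therefore converges more slowly than the spectrum.

Other bases can do much better. For `deriv2` we have $\mu_i=(\pi i)^{-2}$. The sine basis with exact entries gives $\Delta_n\asymp n^{-3/2}$, whereas the error of untruncated UPRE has exact order $\delta_n\asymp n^{-7/2}$.

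The loss for GCV comes from its implicit estimate of $\zeta^2$, and it can be reduced cheaply. Suppose the coarse spaces are contained in fine spaces of dimension $N$. In $G$, replace $n$ by $N$ and $\|\mathbf b^{(n)}\|^2$ by $\|\mathbf b^{(N)}\|^2$, keeping the coarse SVD. The result is the GCV functional of $K_n$ written in the fine bases. By Theorem 3.1, the order becomes $\delta_n+N^{-1/2}$.

### 4.2 A bound for a given resolution and noise level

Consider the UPRE with $p=\infty$ and exact entries. Let $\theta>0$ be the noise level inserted in $U$. Write $\lambda^*(\theta)$ and $\lambda^{(n)}(\theta)$ for any continuous and discrete minimizers over $[\lambda_0,\lambda_1]$, where $0<\lambda_0<\lambda_1\le\infty$. Put
$$
E=K-K_n,\qquad\Gamma^2=\sum_i\frac{\mu_i^2\lambda_0^4}{(\mu_i^2+\lambda_0^2)^2},\qquad\rho_0=y-K(K^*K+\lambda_0^2I)^{-1}K^*y .
$$
The next result is deterministic. It holds for every $y\in L^2(\Omega_s)$. It also holds almost surely under (A2), where $K^*y$ and $E^*y$ are square integrable because $K$ and $E$ are Hilbert–Schmidt.

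**Theorem 4.1 (Backward error).** *In this setting, suppose that $0<\eta\le1/10$ and*
$$
\max\Big\{\frac{\|E\|}{\lambda_0},\ \frac{\Delta_n}\Gamma,\ \frac{\|E^*\rho_0\|}{\theta\,\Gamma}\Big\}\le\eta. \tag{17}
$$
*Then, for every choice of the minimizers,*
$$
\lambda^*(e^{-5\eta}\theta)\le\lambda^{(n)}(\theta)\le\lambda^*(e^{5\eta}\theta).
$$

*Proof.* Let $0\le\omega\le\omega_0=\lambda_0^{-2}$, and define
$$
\Lambda=I+\omega K^*K,\quad\Lambda_n=I+\omega K_n^*K_n,\quad v=\Lambda^{-1}K^*y,\quad\tilde v=\Lambda_n^{-1}K_n^*y,\quad\rho=y-\omega Kv .
$$
Then $F=\chi-\theta^2h$ and $F_n=\chi_n-\theta^2h_n$, where $\chi=\|\Lambda^{-1/2}v\|^2$ and $\chi_n=\|\Lambda_n^{-1/2}\tilde v\|^2$.

We have $h(\omega)\ge h(\omega_0)=\Gamma^2$. The function $x/(1+\omega x)^2$ is 1-Lipschitz on $[0,\infty)$, so (2) gives
$$
|h_n-h|\le\Delta_n^2\le\eta^2h. \tag{18}
$$

Since $v=K^*\rho$, we have $K_n^*y=\Lambda_nv-E^*\rho+\omega K_n^*Ev$. The Galerkin structure gives $K_n^*E=K_n^*E(I-P_n)$ and $(I-P_n)v=(I-P_n)E^*\rho$. Using $\|\omega\Lambda_n^{-1}K_n^*\|\le\sqrt\omega/2$ and $\sqrt\omega\|E\|\le\eta$, we obtain
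$$
\|\tilde v-v\|\le(1+\eta/2)\|E^*\rho\| .
$$
The inequality $4(\omega_0-\omega)x(1+\omega x)\le(1+\omega_0x)^2$ shows that
$$
\|\rho-\rho_0\|^2=\sum_i\frac{(\omega_0-\omega)^2\mu_i^4\beta_i^2}{(1+\omega\mu_i^2)^2(1+\omega_0\mu_i^2)^2}\le\frac{\omega_0}4\,\chi .
$$
Hence $\|E^*\rho\|\le\eta\theta\sqrt h+\frac\eta2\sqrt\chi$.

The triangle inequality gives $\Lambda_n\le(1+\eta)^2\Lambda$ and $\Lambda\le(1+\eta)^2\Lambda_n$. Thus $\|\Lambda_n^{-1/2}v\|$ differs from $\sqrt\chi$ by at most $\eta\sqrt\chi$. Altogether,
$$
|\sqrt{\chi_n}-\sqrt\chi|\le2\eta\big(\sqrt\chi+\theta\sqrt h\big).
$$
Squaring with the Cauchy–Schwarz inequality and using (18), we find
$$
\frac{(1-2\eta)^2}{1+2\eta}\,\chi-(1+\eta)^2\theta^2h\ \le\ F_n\ \le\ (1+4\eta)(1+2\eta)\chi-(1-2\eta-9\eta^2)\theta^2h .
$$
For $0<\eta\le1/10$ we have $1-2\eta\ge e^{-3\eta}$ and $1-2\eta-9\eta^2>e^{-4\eta}$. Therefore
$$
e^{-8\eta}\big(\chi-e^{10\eta}\theta^2h\big)<F_n<e^{6\eta}\big(\chi-e^{-10\eta}\theta^2h\big).
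$$
The outer expressions are positive multiples of $F$ at the noise levels $e^{5\eta}\theta$ and $e^{-5\eta}\theta$. Apply (C) twice and recall that $\lambda=\omega^{-1/2}$. ∎

To see what (17) requires, let $g_0=(I+\omega_0KK^*)^{-1}g$ be the predictive bias at $\lambda_0$. Under (A2),
$$
\mathbb E\|E^*\rho_0\|^2\le\zeta^2\Delta_n^2+\|E\|^2\|g_0\|^2 .
$$
Suppose that $\mu_i\asymp i^{-\nu}$ with $\nu>1/2$, and that $\|E\|\le Cn^{-\nu}$ and $\Delta_n\le Cn^{1/2-\nu}$. Take $\theta=\zeta$ and $\lambda_0=n_0^{-\nu}$ with $1\le n_0\le n$. Assume that the squared bias at $\lambda_0$ is at most of the order of the variance, that is, $\|g_0\|^2\le C\zeta^2n_0$.

Then $\Gamma^2\asymp n_0^{1-2\nu}$, and the maximum in (17) has root mean square $O((n_0/n)^{\nu-1/2})$, uniformly in $\zeta$. A small backward error is thus obtained with high probability once $n$ is a large multiple of the effective dimension $n_0$.

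## 5. Conclusions and Future Work

At a fixed white noise level, the error in a regularization parameter estimated on a coarse discretization is governed by the Hilbert–Schmidt error in the retained part of $KK^*$, with an additional term $n^{-1/2}$ for GCV. The order is exact when the limiting parameter is finite and the retained singular values are not all equal. Distinct singular values and exact integration are unnecessary, and UPRE and GCV need no numerical rank. Under the hypotheses of Corollary 1, no use of the coarse data improves on the order attained by MDP, ADP and UPRE.

Several questions remain. The constants in Theorems 3.1 and 3.2 are not explicit and are not claimed to be uniform as $\zeta\to0$. Theorem 4.1 has absolute constants, but it bounds a backward error and applies only to the UPRE. Our results concern projected or averaged data. They do not cover the variant in [16] that discards samples and then rescales $\lambda$ to compensate for the change in noise level. Extensions to that variant and to noninvertible regularization operators are left for future work.

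## References

[1] Carbery A and Wright J 2001 Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$ *Math. Res. Lett.* **8** 233–248

[2] Cox G 2020 Almost sure uniqueness of a global minimum without convexity *Ann. Statist.* **48** 584–606

[3] Golub G H, Heath M and Wahba G 1979 Generalized cross-validation as a method for choosing a good ridge parameter *Technometrics* **21** 215–223

[4] Griebel M and Jahn T 2024 Efficient solution of ill-posed integral equations through averaging, arXiv:2401.16250

[5] Hansen P C 1988 Computation of the singular value expansion *Computing* **40** 185–199

[6] Hansen P C 2007 Regularization Tools version 4.0 for Matlab 7.3 *Numer. Algorithms* **46** 189–194

[7] Jahn T and Kirilin M 2025 Convergence of generalized cross-validation with applications to ill-posed integral equations, arXiv:2506.14558

[8] Kneip A 1994 Ordered linear smoothers *Ann. Statist.* **22** 835–866

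[9] Li H and Werner F 2020 Empirical risk minimization as parameter choice rule for general linear regularization methods *Ann. Inst. H. Poincaré Probab. Statist.* **56** 405–427

[10] Li K-C 1985 From Stein's unbiased risk estimates to the method of generalized cross validation *Ann. Statist.* **13** 1352–1377

[11] Lucka F, Proksch K, Brune C, Bissantz N, Burger M, Dette H and Wübbeling F 2017 Risk estimators for choosing regularization parameters in ill-posed problems – properties and limitations, arXiv:1701.04970

[12] Lukas M A 1993 Asymptotic optimality of generalized cross-validation for choosing the regularization parameter *Numer. Math.* **66** 41–66

[13] Mead J L and Renaut R A 2009 A Newton root-finding algorithm for estimating the regularization parameter for solving ill-conditioned least squares problems *Inverse Problems* **25** 025002

[14] Morozov V A 1966 On the solution of functional equations by the method of regularization *Sov. Math. Dokl.* **7** 414–417

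[15] Renaut R A, Helmstetter A W and Vatankhah S 2019 Unbiased predictive risk estimation of the Tikhonov regularization parameter *BIT Numer. Math.* **59**, arXiv:1809.00249

[16] Renaut R A, Horst M, Wang Y, Cochran D and Hansen J, Efficient estimation of regularization parameters via downsampling and the singular value expansion, arXiv:1311.0398

[17] Topkis D M 1978 Minimizing a submodular function on a lattice *Oper. Res.* **26** 305–321

[18] Vogel C R 2002 *Computational Methods for Inverse Problems* (Philadelphia: SIAM)
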